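\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Bailouts without Looking Downstream:\\ Sharp Capital Bounds for Graph Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph neural networks (GNNs) that Gonon, Meyer-Brandis and Weber use to compute systemic risk measures pass messages only from debtors to creditors. A bank thus learns where its losses come from, but not where a bailout would go. We determine how much capital this costs in the Eisenberg--Noe model with $N$ banks.
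With a softmax output layer, the worst-case ratio of required to optimal capital is of order $N$ at any depth, as for the uniform allocation. With one global pooling step it is $\ln N+O(1)$. If losses may also be larger by a factor $\alpha>1$, the worst-case ratio over all sizes is exactly $\alpha\ln\frac{\alpha}{\alpha-1}$. In particular, capital and losses can both be kept within the factor $e/(e-1)$ of the optimum, for every random network and every convex risk measure, and this factor is best possible.\\
It is achieved by an explicit rule that needs no training. The proof rests on a lower bound for the loss under \emph{every} bailout in terms of the default cascade \emph{without} bailout. We also find the exact effect of depth when capital has a price, and the exact ratio $\alpha/(\alpha-1)$ when debts have different seniorities.
\end{abstract}

\noindent\textbf{Keywords:} systemic risk measure, financial network, bailout, graph neural network, approximation ratio, filling scheme, ski rental\\
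\textbf{Mathematics Subject Classification (2020):} 68T07, 68W25, 91G45, 91G70\\
\textbf{JEL Classification:} C61, G21, G28, G33

\section{Introduction}

A systemic risk measure states how much capital must be set aside to make a financial system acceptable. In the approach of \cite{BFFM}, this amount is fixed today and is divided among the banks once the scenario is known. Gonon, Meyer-Brandis and Weber \cite{GMW} carry the idea over to networks $G=(A,L)$ with random assets and random liabilities, and study
\begin{align}\label{eq:rho}
\rho_b(G)=\inf\Big\{c\ge0 \,\Big|\, \exists\, Y\ge0:\ \sum_{i=1}^N Y_i=c,\ \eta\big(\Lambda(A+Y,L)\big)\le b\Big\}.
\end{align}
Here $Y$ is a random allocation, $\eta$ is a convex risk measure, and the main example of $\Lambda$ is the total payment shortfall in the model of Eisenberg and Noe \cite{EN}. One of the methods of \cite{GMW} is to compute a score for each bank by a graph neural network (GNN) and to divide the capital by a softmax of the scores. It performs well in their experiments.

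This success calls for an explanation. In these GNNs the neighbours of a bank are its debtors, so its score depends only on the part of the network that lies \emph{upstream} of it. The benefit of a unit of capital, in contrast, is determined by the defaulting banks through which the unit travels afterwards. This is the threat index of Demange \cite{Dem}, and it is computed from what lies \emph{downstream}. Two default cascades may begin identically although one stops at once and the other runs through a thousand banks. Their first banks receive the same amount, however deep the GNN is. We therefore ask how much capital is lost by never looking downstream.

Earlier work leaves this question open. For one scenario, the optimal bailout solves a linear program, for which \cite{LLPP} give a distributed method based on duality. For the greedy rule based on threat indices, \cite{KKZ} prove the ratio $3/4$ for the gain in payments, under a restriction on the budget. Discrete bailouts are approximated in \cite{PK}. These methods all use downstream information, as do the recent policies of \cite{DGM}, which pass messages in both directions and choose the budget by a global readout. GNNs on the variable--constraint graph can represent solutions of linear programs \cite{CLWLY}, in line with the fact that averaging over the classes of two-sided colour refinement preserves optimality \cite{GKMS}. Using one direction only is known to reduce expressive power \cite{Rossi}, but this does not quantify the effect on an objective. Approximation ratios of GNNs were first studied in \cite{SYK}, for covering problems on undirected graphs. We are not aware of any earlier approximation guarantee for bailouts computed by one-directional message passing.

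Our contributions are the following.
\begin{itemize}
\item We show that the softmax architecture can need a multiple of order $N$ of the optimal capital. The reason is the output layer, and the bound persists if messages travel in both directions.
\item If the output layer may also use the sum of all node states, the worst-case multiple is $\ln N+O(1)$. If losses are allowed to grow by a factor $\alpha>1$, it is exactly
\begin{align}\label{eq:beta}
\beta(\alpha):=\alpha\ln\frac{\alpha}{\alpha-1}.
\end{align}
For example, $\beta(1.1)\approx2.64$ and $\beta(2)\approx1.39$. The fixed point of $\beta$ is $e/(e-1)\approx1.58$.
\item One explicit rule achieves $\beta(\alpha)$ for all $\alpha$. It iterates the clearing map without any bailout and pays a mixture of the increments. The same iteration gives a lower bound for $\rho_b(G)$, whereas a trained allocation gives only an upper bound.
\item If a unit of capital costs as much as $\lambda\in\{2,3,\dots\}$ units of shortfall, the best ratio for the total cost at depth $K$ is exactly $1/(1-(1-1/\lambda)^{\min(K+1,\lambda)})$.
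\item With seniorities, the problem is no longer convex, and $\beta(\alpha)$ is replaced by $\alpha/(\alpha-1)$. In this model no permutation-equivariant architecture has a better worst case than the upstream one.
\end{itemize}

Two classical ideas enter the proofs. The clearing iteration conserves losses (see \cite{VBD}), and we read it as the filling scheme of Chacon and Ornstein \cite{CO} and Rost \cite{Rost}. Our lower bound on losses is a counterpart of the fact that Rost's stopping time minimises truncated expectations; see \cite{CP}. The choice of the round in which to intervene is then a ski rental problem, and the exponential weights that we use for it come from Karlin, Manasse, McGeoch and Owicki \cite{KMMO}. We prove all that we need from both ideas.

Section \ref{sec:prelim} fixes the model and the architectures, and Section \ref{sec:price} states the main theorem. Its upper bounds are proved in Section \ref{sec:waves} and its lower bounds in Section \ref{sec:lower}. Section \ref{sec:ext} treats depth and seniority.

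\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Inequalities and positive parts of vectors are taken componentwise. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Double braces denote multisets, and $\N_0=\{0,1,\dots\}$.

\subsection{Eisenberg--Noe clearing in terms of shortfalls}
A financial network $(a,\ell)$ consists of external assets $a\in(0,\infty)^N$ and liabilities $\ell\in\R_+^{N\times N}$ with zero diagonal, where bank $i$ owes $\ell_{ij}$ to bank $j$. Put $\bar\ell_i=\sum_j\ell_{ij}$ and $\pi_{ij}=\ell_{ij}/\bar\ell_i$, with $\pi_{ij}=0$ if $\bar\ell_i=0$. The book equity of bank $i$ is
\[
v_i:=a_i+\sum_j\ell_{ji}-\bar\ell_i .
\]
After a bailout $y\in\R_+^N$, the clearing vector solves $p=(\pi^\top p+a+y)\wedge\bar\ell$. Equivalently, the shortfall $s=\bar\ell-p$ is a fixed point of the continuous increasing map
\[
\Psi_y:[0,\bar\ell]\to[0,\bar\ell],\qquad \Psi_y(s):=(\pi^\top s-v-y)^+ .
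\]
Let $s(y)=\lim_t\Psi_y^t(0)$ be its least fixed point. By \cite{EN} it is the only one. The total payment shortfall, or \emph{loss}, is $\Lambda(a+y,\ell)=|s(y)|$. We write $\Lambda(y)$ when the network is clear. Induction along the iteration gives
\begin{align}\label{eq:super}
\Psi_y(s)\le s\quad\Longrightarrow\quad s(y)\le s .
\end{align}
Since $\Psi_y(s)$ decreases in $y$ and is jointly convex in $(y,s)$, it follows from \eqref{eq:super} that $s(y)$ and $\Lambda(y)$ are decreasing and convex in $y$.

\subsection{Upstream graph neural networks}
The feature of bank $i$ is its balance sheet $x_i=(a_i,\bar\ell_i,\sum_j\ell_{ji})$.

\begin{defn}\label{def:gnn}
An upstream encoder of depth $K\in\N_0$ computes finite-dimensional states
\[
h_i^0=F_0(x_i),\qquad h_i^k=F_k\big(h_i^{k-1},\ms{(h_j^{k-1},\ell_{ji})\mid\ell_{ji}>0}\big),\quad 1\le k\le K .
\]
A \emph{softmax GNN} with capital $c\ge0$ and a \emph{pooled GNN} return, respectively, the allocations
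\[
H_i(a,\ell)=c\,\frac{\exp\phi(h_i^K)}{\sum_j\exp\phi(h_j^K)}
\qquad\text{and}\qquad
H_i(a,\ell)=\phi\Big(h_i^K,\sum_jh_j^K\Big)\ge0 .
\]
The functions $F_k$ and $\phi$ are arbitrary Borel functions. We denote the two classes, with all depths allowed, by $\soft$ and $\pool$.
\end{defn}

The class $\soft$ is the architecture of \cite[Sections 5.2 and 6.2]{GMW}. The class $\pool$ contains it, and adds a graph-wide sum of the kind found in the permutation-equivariant neural networks (PENNs) of \cite{GMW,Herzig}. Neither class uses node IDs.

\section{The price of an architecture}\label{sec:price}

Throughout, $G=(A,L)$ is a random network with $\E|L|<\infty$, the threshold $b$ is positive, and $\eta:L^1\to\R$ is convex and increasing with $\eta(0)=0$. Every such $\eta$ is continuous in the $L^1$ norm \cite[Theorem 1]{BF}. The systemic risk \eqref{eq:rho} is finite \cite[Section 3]{GMW}.

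\begin{defn}
For a class $\mathcal M$ of allocation functions and a tolerance $\alpha\ge1$, let
\[
\rho^{\mathcal M}_{b,\alpha}(G):=\inf\Big\{c\ge0\,\Big|\,\exists H\in\mathcal M:\ |H(G)|=c\text{ a.s.},\ \eta\big(\tfrac1\alpha\Lambda(A+H(G),L)\big)\le b\Big\}.
\]
The \emph{price} of $\mathcal M$ is
\[
\Gamma_N^{\mathcal M}(\alpha):=\sup\frac{\rho^{\mathcal M}_{b,\alpha}(G)}{\rho_b(G)},
\]
where the supremum runs over all $\eta$, $b$ and $G$ with at most $N$ banks and $\rho_b(G)>0$.
\end{defn}

For $\alpha=1$, this compares the capital needed by a perfectly trained model with the true systemic risk. If $\eta$ is positively homogeneous, the tolerance $\alpha$ replaces the threshold $b$ by $\alpha b$.

\begin{thm}\label{thm:main}
Let $N\ge2$.
\begin{enumerate}
\item For every $\alpha\ge1$, $\ (N-5)/24\le\Gamma_N^{\soft}(\alpha)\le N$.
\item $\ln N-21\le\Gamma_N^{\pool}(1)\le\ln N+1$.
\item For every $\alpha>1$, $\ \sup_N\Gamma_N^{\pool}(\alpha)=\beta(\alpha)$.
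\end{enumerate}
All lower bounds hold already for $\eta=\E$, and those in (ii) and (iii) hold for deterministic networks.
\end{thm}

The upper bound in (i) is immediate. Constant scores and capital $Nc$ give $c$ to every bank, which dominates every allocation of total size $c$.

\section{Bailouts from loss waves}\label{sec:waves}

\subsection{Loss waves}
Fix a network. We call $\sigma\in[0,\bar\ell]$ a \emph{starting point} for a bailout $y$ if $\sigma\le\Psi_y(\sigma)$ and $\sigma\le s(y)$. The zero vector is a starting point for every $y$, and so is $s(z)$ whenever $z\ge y$.

\begin{defn}
Given a starting point $\sigma$, the \emph{loss waves} $d^t$ and their sizes $m_t$ are
\[
s^t:=\Psi_0^t(\sigma),\qquad d^t:=s^{t+1}-s^t,\qquad m_t:=|d^t|,\qquad t\in\N_0 .
\]
For $c\ge0$, put $P(c):=\sum_{t\ge0}(m_t-c)^+$. Unless stated otherwise, $\sigma=0$.
\end{defn}

We have $d^t\ge0$, because $\sigma\le\Psi_y(\sigma)\le\Psi_0(\sigma)$. For $\sigma=0$, the wave $d^t$ is the new shortfall in round $t$ when nobody intervenes. The next lemma says that capital $c$ reduces no wave size by more than $c$, and that paying one wave in full prevents all losses from that round on.

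\begin{lem}\label{lem:waves}
Let $\sigma$ be a starting point for $y$.
\begin{enumerate}
\item The sequence $(m_t)$ is non-increasing, and $\sum_tm_t\le|\ell|$.
\item $\Lambda(y)\ge|\sigma|+P(|y|)$.
\item For every $T\in\N_0$, $\ \Lambda(d^T)\le|s^T|=|\sigma|+\sum_{t<T}m_t$.
\end{enumerate}
\end{lem}

\begin{proof}
For $s\in[0,\bar\ell]$ we have $|\pi^\top s|=|s|$, and moreover $\sum_iv_i=|a|$. Summing the components of $u^+=u+(-u)^+$ for $u=\pi^\top s-v-y$ therefore gives
\begin{align}\label{eq:cons}
|\Psi_y(s)|-|s|=\big|(v+y-\pi^\top s)^+\big|-|a|-|y| .
\end{align}
With zero bailout this reads $m_t=|(v-\pi^\top s^t)^+|-|a|$. As $s^t$ increases and stays below $\bar\ell$, we obtain (i).

The sequence $\tilde s^t=\Psi_y^t(\sigma)$ increases and satisfies $\tilde s^t\le s^t$ and $\tilde s^t\le s(y)$. By \eqref{eq:cons},
\[
|\tilde s^{t+1}|-|\tilde s^t|\ge\big|(v-\pi^\top s^t)^+\big|-|a|-|y|=m_t-|y| .
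\]
The left-hand side is also non-negative. Summing over $t$ proves (ii).

Finally, $\pi^\top s^T-v\le s^{T+1}$ implies $\Psi_{d^T}(s^T)\le(s^{T+1}-d^T)^+=s^T$. Hence (iii) follows from \eqref{eq:super}.
\end{proof}

\subsection{Choosing the wave}
A later wave is cheaper to pay, but more loss has accumulated by then. By convexity we may also pay a mixture of waves. The random variable $T$ below only describes the weights of this mixture, and is unrelated to the scenario.

\begin{lem}\label{lem:ski}
Let $c>0$, $\alpha\ge1$ and $\gamma>1$, and assume $\delta:=1-\alpha+\alpha/\gamma\ge0$. For any starting point there is a bounded $\N_0$-valued random variable $T$ such that
\[
\E[m_T]\le\alpha c\ln\gamma+\delta m_0,\qquad \E\Big[\sum_{t<T}m_t\Big]\le\alpha P(c).
\]
If $\alpha>1$ and $\gamma=\alpha/(\alpha-1)$, then $\delta=0$ and $\beta:=\beta(\alpha)=\alpha\ln\gamma>1$, and we can also ensure $T\le\frac{\beta}{\beta-1}\frac{P(c)}c$.
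\end{lem}

\begin{proof}
If $(1-\delta)m_0\le\alpha c\ln\gamma$, take $T=0$. Otherwise, let $U$ take values in $[0,1]$ with $\Prob(U>u)=\alpha(1-\gamma^{u-1})$. Its law has an atom of mass $\delta$ at zero and the density $f(u)=\alpha\gamma^{u-1}\ln\gamma$ on $(0,1)$, so that
\begin{align}\label{eq:ski}
\Prob(U>u)=\alpha-\frac{f(u)}{\ln\gamma}.
\end{align}
Write $m(u)=m_{\lfloor u\rfloor}$ and $I(h)=\int_0^1m(hu)f(u)\,du$ for $h>0$. By dominated convergence, $I$ is continuous and tends to zero at infinity. Since $I(1)=(1-\delta)m_0$, there is an $h$ with $I(h)=\alpha c\ln\gamma$. Let $T=\lfloor hU\rfloor$. Then $\E[m_T]=\delta m_0+I(h)$, and \eqref{eq:ski} yields
\[
\E\Big[\sum_{t<T}m_t\Big]\le h\int_0^1m(hu)\,\Prob(U>u)\,du=\alpha\int_0^h(m(u)-c)\,du\le\alpha P(c).
\]
In the special case, $\beta>1$ because $-\ln(1-1/\alpha)>1/\alpha$. Moreover, $f$ is a probability density bounded by $\beta$, so
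\[
(\beta-1)c=\int_0^1(m(hu)-c)f(u)\,du\le\frac{\beta P(c)}h .
\]
As $T\le h$, the last claim follows.
\end{proof}

\subsection{The wave rule}

\begin{defn}\label{def:rule}
The \emph{wave rule} $W^{K,C}$ of depth $K$ and capital $C$ is the following allocation. Among the probability vectors $\mu$ on $\{0,\dots,K\}$ with $\sum_t\mu_tm_t\le C$, minimise $\sum_t\mu_t|s^t|$, and choose the minimiser of least Euclidean norm. Allocate $\sum_t\mu_td^t$ and spread the remaining capital uniformly. If no $\mu$ is feasible, spread all of $C$ uniformly.
\end{defn}

This rule is a pooled GNN of depth $K$. Take $h_i^k=(1,\bar\ell_i,v_i,s_i^1,\dots,s_i^{k+1})$, where $s_i^1=(-v_i)^+$ and layer $k$ computes
\[
s_i^{k+1}=\Big(\sum_{j:\,\ell_{ji}>0}\ell_{ji}\,\frac{s_j^k}{\bar\ell_j}-v_i\Big)^+ .
\]
The pooled state contains $N$ and $|s^1|,\dots,|s^{K+1}|$. The vector $\mu$ is a semialgebraic, hence Borel, function of these numbers. The layers and the output function do not depend on $N$, $\alpha$, $\eta$ or the law of $G$.

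\begin{prop}\label{prop:pointwise}
Let $\alpha>1$, $\beta=\beta(\alpha)$ and $c>0$. On every network with $K\ge\frac{\beta}{\beta-1}\frac{P(c)}c$,
\[
\Lambda(W^{K,\beta c})\le\alpha P(c)\le\alpha\min_{y\ge0,\ |y|\le c}\Lambda(y).
\]
\end{prop}

\begin{proof}
The law of $T$ from the special case of Lemma \ref{lem:ski} is feasible in Definition \ref{def:rule}. Monotonicity and convexity of $\Lambda$, together with Lemma \ref{lem:waves}(iii), give
\[
\Lambda(W^{K,\beta c})\le\sum_t\mu_t|s^t|\le\E|s^T|\le\alpha P(c).
\]
The second inequality is Lemma \ref{lem:waves}(ii).
\end{proof}

For $\alpha=\beta=e/(e-1)$, the condition on the depth is $K\ge eP(c)/c$. Three layers therefore suffice in every scenario in which the optimal remaining loss is at most $c$, whatever the size of the network.

We now pass to random networks, for which $P(c)$ is a random variable bounded by $|L|$. The next result contains the upper bound in Theorem \ref{thm:main}(iii).

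\begin{prop}\label{prop:random}
Let $\underline\rho_b(G):=\inf\{c>0\mid\eta(P(c))\le b\}$. For every $\alpha>1$,
\[
\frac{\rho^{\pool}_{b,\alpha}(G)}{\beta(\alpha)}\le\underline\rho_b(G)\le\rho_b(G).
\]
\end{prop}

\begin{proof}
The second inequality follows from Lemma \ref{lem:waves}(ii) and the monotonicity of $\eta$. The function $c\mapsto\eta(P(c))$ is convex and non-increasing. It tends to $0<b$ by dominated convergence and the continuity of $\eta$. Hence $\eta(P(c))<b$ for every $c>\underline\rho_b(G)$. For such $c$, Proposition \ref{prop:pointwise} and $\Lambda\le|L|$ give
\[
\tfrac1\alpha\Lambda(W^{K,\beta c})\le P(c)+|L|\,\mathbf 1_{\{\beta P(c)>(\beta-1)cK\}} .
\]
The right-hand side converges to $P(c)$ in $L^1$ as $K\to\infty$. Its risk is thus below $b$ for large $K$, and $\rho^{\pool}_{b,\alpha}(G)\le\beta c$.
\end{proof}

\begin{rem}
If $\eta$ is positively homogeneous, we obtain $\rho_{\alpha b}(G)/\beta(\alpha)\le\underline\rho_b(G)\le\rho_b(G)$. So the total losses per round of the unaided cascade determine the systemic risk up to the factor $e/(e-1)$ in capital and threshold. No allocation has to be optimised.
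\end{rem}

\subsection{Keeping the risk threshold}
Since $\beta(\alpha)\to\infty$ as $\alpha\downarrow1$, the case $\alpha=1$ needs a further idea. We first identify what a pooled GNN can compute. Define the \emph{views} of bank $i$ by
\[
\chi_i^0=x_i,\qquad \chi_i^{k+1}=\big(\chi_i^k,\ms{(\chi_j^k,\ell_{ji})\mid\ell_{ji}>0}\big).
\]
The partition of the banks by $\chi^k$ becomes finer with $k$, and stays fixed once two consecutive partitions agree. It is therefore fixed from $k=N-1$ on. We call its final blocks \emph{classes}, and a vector \emph{class-constant} if it is constant on each of them.

The vectors $v$ and $\bar\ell$ are class-constant, and so is $i\mapsto\sum_{j\in D}\pi_{ji}$ for every class $D$. Consequently, if $y$ and $s$ are class-constant, then so are $\Psi_y(s)$ and $s(y)$. The following lemma adapts the standard simulation of colour refinement by GNNs \cite{XHLJ} and the power sum encoding of \cite{Zaheer}.

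\begin{lem}\label{lem:classes}
For every $N$ and $C\ge0$ there is a pooled GNN of depth $N$ that, on every network with $N$ banks, returns a minimiser of $\Lambda$ among the class-constant $y\ge0$ with $|y|=C$.
\end{lem}

\begin{proof}
We encode $\chi_i^k$ by a real number $\xi_i^k$. For $k=0$, apply a Borel isomorphism $\R^3\to\R$. In each layer, sort the incoming pairs lexicographically, prepend the bank's own code, and apply a Borel isomorphism $\bigsqcup_{r\ge0}\R^{1+2r}\to\R$. Let the final state consist of the first $N$ powers of $\xi_i^N$. The pooled power sums determine the sorted list of all $\xi_j^N$ continuously.

Decoding this list yields the classes, labelled by their codes $\xi^{N-1}$, together with their sizes, their balance sheets and the sums $\sum_{j\in D}\pi_{ji}$. These are the data of the following linear program, which has one pair of variables per class:
\[
\min\big\{|s|\ \big|\ s,y\text{ class-constant},\ 0\le s\le\bar\ell,\ y\ge0,\ |y|=C,\ s\ge\pi^\top s-v-y\big\}.
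\]
Every feasible pair satisfies $\Lambda(y)\le|s|$ by \eqref{eq:super}. Conversely, $(s(y),y)$ is feasible for every class-constant $y\ge0$ with $|y|=C$. The minimiser of least Euclidean norm is a semialgebraic function of the data. The output function returns its $y$-entry for the class of bank $i$, which it reads from $\xi_i^N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(ii)]
Fix a network with at most $N$ banks, $c>0$ and $y\ge0$ with $|y|\le c$. Let $z_i$ be the maximum of $y$ over the class of $i$. Then $z$ is class-constant, $z\ge y$ and $|z|\le Nc$. We start the waves at $\sigma=s(z)$. They are class-constant, and
\[
m_0=|\Psi_0(\sigma)-\Psi_z(\sigma)|\le|z|\le Nc .
\]
Apply Lemma \ref{lem:ski} with $\alpha=1$ and $\gamma=N$, so that $\delta=1/N$. The class-constant allocation $y'=\E[d^T]$ has size $|y'|\le(1+\ln N)c$. By convexity and Lemma \ref{lem:waves},
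\[
\Lambda(y')\le|\sigma|+\E\Big[\sum_{t<T}m_t\Big]\le|\sigma|+P(c)\le\Lambda(y).
\]
Adding a uniform amount to $y'$ does not increase the loss. Hence the GNN of Lemma \ref{lem:classes} with $C=(1+\ln N)c$ does at least as well, in every scenario, as every allocation of size $c$. The claim follows from the monotonicity of $\eta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\eta=\E$, and every bank has external assets $1$.

\subsection{Chains of loops}
\begin{defn}
A \emph{chain} with weights $w_1,\dots,w_\tau\ge2$ consists of banks $p_1,q_1,\dots,p_\tau,q_\tau,p_{\tau+1}$. Its only liabilities are, for $1\le t\le\tau$,
\[
\ell_{p_tq_t}=(2t+1)\frac{w_t}2-1,\qquad \ell_{q_tp_t}=(2t+1)\Big(\frac{w_t}2-1\Big),\qquad \ell_{q_tp_{t+1}}=2t+1 .
\]
We call $\{p_t,q_t\}$ its $t$-th stage.
\end{defn}

Bank $p_1$ has book equity $-1$, and every other bank in a stage has book equity $0$. Bank $q_t$ passes the fraction $2/w_t$ of its shortfall on to $p_{t+1}$ and the rest back to $p_t$.

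\begin{lem}\label{lem:chain}
The loss of a chain is $\sum_tw_t$ without bailout, and zero if $p_1$ receives one unit. If stage $t$ receives $z_t$ in total, the loss is at least $\sum_tw_t(1-z_1-\dots-z_t)$.
\end{lem}

\begin{proof}
Let $s=s(y)$, $u_0=1$, $u_t=2s_{q_t}/w_t$ and $g_t=1-z_1-\dots-z_t$. The fixed point equation implies
\[
s_{p_t}\ge u_{t-1}+s_{q_t}-u_t-y_{p_t},\qquad s_{q_t}\ge s_{p_t}-y_{q_t}.
\]
Adding the two inequalities gives $u_t\ge u_{t-1}-z_t$, and hence $u_t\ge g_t$. The first inequality now yields
\[
s_{p_t}+s_{q_t}\ge(u_{t-1}-y_{p_t})+(w_t-1)u_t\ge w_tg_t .
\]
Without bailout the bound is attained, since $s_{p_t}=s_{q_t}=w_t/2$ for $t\le\tau$ and $s_{p_{\tau+1}}=0$ define a fixed point. If $p_1$ receives one unit, then $s=0$ is a fixed point.
\end{proof}

\subsection{Pooled graph neural networks}
We combine chains of different lengths so that the loss still ahead, averaged over the chains that reach a given stage, is the same at all stages.

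\begin{prop}\label{prop:lower}
Let $n=n_1>\dots>n_S>n_{S+1}=0$ be integers and put $\varepsilon_t=1-n_{t+1}/n_t$. If $N\ge n+2\sum_tn_t$, $\alpha\ge1$ and $2\le r\le S$, then
\[
\Gamma_N^{\pool}(\alpha)\ge\frac n{n_r}-\alpha\Big(\frac n{n_r}-1-\sum_{t<r}\varepsilon_t\Big).
\]
\end{prop}

\begin{proof}
Put $w_t=2n\varepsilon_t\ge2$. For each $\tau\le S$, take $n_\tau-n_{\tau+1}$ disjoint chains with weights $w_1,\dots,w_\tau$. The network has $n+2\sum_tn_t$ banks, exactly $n_t$ chains have a stage $t$, and
\begin{align}\label{eq:memoryless}
\sum_{t\ge j}n_tw_t=2n\,n_j,\qquad 1\le j\le S .
\end{align}
The banks upstream of stage $t$ lie in stages $1,\dots,t$. Their balance sheets and the liabilities among them do not depend on the length of the chain. A pooled GNN therefore gives the same amount $z_t$ to stage $t$ of each of these $n_t$ chains. If its total capital is $c$, then by Lemma \ref{lem:chain} and \eqref{eq:memoryless} its loss is at least
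\begin{align}\label{eq:linear}
\sum_tn_tw_t\Big(1-\sum_{j\le t}z_j\Big)=2n\Big(n-\sum_jn_jz_j\Big)\ge2n(n-c).
\end{align}
An unrestricted allocation can instead give one unit to the first bank of each of the $n_r$ chains that have a stage $r$. The remaining loss is
\[
b:=\sum_{t<r}(n_t-n_r)w_t=2n\Big(n-n_r-n_r\sum_{t<r}\varepsilon_t\Big)>0 .
\]
Thus $\rho_b\le n_r$. Also $\rho_b>0$, because $b<2n^2$ and every allocation of size $c$ leaves a loss of at least $2n^2-c\sum_tw_t$. By \eqref{eq:linear}, $\rho^{\pool}_{b,\alpha}\ge n-\alpha b/(2n)$. Dividing by $n_r$ proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(iii)]
Take $n_t=n+1-t$, so that $\sum_{t<r}\varepsilon_t=\sum_{n_r<j\le n}1/j$. Let $n\to\infty$ and choose $r$ with $n/n_r\to\gamma=\alpha/(\alpha-1)$. The bound of Proposition \ref{prop:lower} tends to $\gamma-\alpha(\gamma-1-\ln\gamma)=\beta(\alpha)$.
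\end{proof}

These networks have about $n^2$ banks, so for $\alpha=1$ they give only about $\frac12\ln N$. To reach $\ln N$, we let most chains end early.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(ii)]
We may assume $N\ge15$. Let
\[
n_1=n=\lfloor N/5\rfloor\ge\max(3,N/7),\qquad n_{t+1}=\Big\lfloor\frac t{t+2}\,n_t\Big\rfloor ,
\]
and let $n_S$ be the last positive term. The sequence decreases strictly until it reaches zero. We have $S\ge2$ and $n_S<1+2/S$, so $n_S=1$. Furthermore, $n_t\le2n/(t(t+1))$, whence $n+2\sum_tn_t\le5n\le N$. Proposition \ref{prop:lower} with $r=S$ gives $\Gamma_N^{\pool}(1)\ge1+\sum_{t<S}\varepsilon_t$.

Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have $1-\varepsilon_t\ge1/6$ for $t<S$. Therefore
\[
-\ln(1-\varepsilon_t)\le\varepsilon_t+\frac{\varepsilon_t^2}{2(1-\varepsilon_t)}\le\varepsilon_t+3\varepsilon_t^2 .
\]
Moreover, $\varepsilon_t\le2/(t+2)+1/n_t$, and the $n_t$ are distinct, so
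\[
\sum_{t<S}\varepsilon_t^2\le8\sum_{j\ge3}j^{-2}+2\sum_{j\ge1}j^{-2}<6.5 .
\]
It follows that $\ln n=-\sum_{t<S}\ln(1-\varepsilon_t)\le\sum_{t<S}\varepsilon_t+20$. Hence $\Gamma_N^{\pool}(1)\ge\ln n-19\ge\ln N-21$.
\end{proof}

\subsection{The softmax layer}
A softmax fixes the ratio of the amounts given to two components of a network, whatever else is present. Different scenarios can place incompatible demands on these ratios.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(i)]
We may assume $N\ge6$. Let $M=\lfloor N/3\rfloor-1$ and $R>2\alpha M^2$. A \emph{loop of type $j$} is a chain with the single weight $R^j$. We use $M+1$ scenarios, each with $3(M+1)$ banks.
\begin{itemize}
\item Scenario $j\in\{1,\dots,M\}$ consists of one loop of type $j+1$ and $M$ loops of type $j$.
\item Scenario $0$ consists of one loop of type $1$, one loop of type $M+1$, and isolated banks.
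\end{itemize}
Scenario $j$ has probability $R^{-j}/Z$, where $Z=\sum_{j=0}^MR^{-j}$. Two units of capital suffice to rescue both loops in scenario $0$, and the loop of type $j+1$ in scenario $j\ge1$. The expected loss is then at most $b:=M^2/Z$, so $\rho_b\le2$.

Suppose that, for some $j\in\{0,\dots,M\}$, the loop of type $j+1$ receives at most $1/2$ in scenario $j$. By Lemma \ref{lem:chain}, the expected loss is at least $R/(2Z)>\alpha b$. Every allocation with expected loss at most $\alpha b$ therefore gives each of these loops more than $1/2$. In particular, $\rho_b>0$.

Assume that a softmax GNN with capital $c\le M/4$ does so. Let $E_j$ be the sum of $\exp\phi(h_i^K)$ over the three banks of a loop of type $j$. This number does not depend on the scenario. Scenario $j\ge1$ requires $cE_{j+1}/(ME_j)>1/2$, and hence $E_{j+1}>2E_j$. In scenario $0$, the loop of type $1$ then receives at most
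\[
c\,\frac{E_1}{E_{M+1}}\le\frac M4\,2^{-M}<\frac12 ,
\]
a contradiction. Thus $\rho^{\soft}_{b,\alpha}\ge M/4$, and $\Gamma_N^{\soft}(\alpha)\ge M/8\ge(N-5)/24$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{rem}
The last proof uses only that the score of a bank is determined by its connected component. It applies equally to messages in both directions, at any depth.
\end{rem}

\section{Depth and seniority}\label{sec:ext}

\subsection{The value of each layer}
The role of depth can be described exactly in the Lagrangian formulation of \cite{LLPP}. Here capital has a price $\lambda$, and on a given network one minimises
\[
J(y):=\Lambda(y)+\lambda|y|,\qquad y\ge0 .
\]

\begin{thm}\label{thm:depth}
Let $\lambda\ge2$ be an integer and $K\in\N_0$. Put $k=\min(K+1,\lambda)$, $\theta=1-1/\lambda$ and $\kappa=1/(1-\theta^k)$.
\begin{enumerate}
\item Let $T$ be the first minimiser of $|s^t|+\lambda m_t$ over $t<k$. Then $J(d^T)\le\kappa\min J$ on every network, and $d^T$ is computed by a pooled GNN of depth $K$.
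\item For every $\kappa'<\kappa$ there is a network on which every pooled GNN $H$ of depth $K$ satisfies $J(H)>\kappa'\min J$.
\end{enumerate}
\end{thm}

The optimal ratio thus falls from $\lambda$ at depth $0$ to less than $e/(e-1)$ at depth $\lambda-1$. Further layers do not improve it.

\begin{proof}
(i) The states described after Definition \ref{def:rule} compute $d^T$. The weights $\mu_t=\kappa\theta^{k-1-t}/\lambda$, $0\le t<k$, sum to one and satisfy $\lambda\mu_t+\sum_{j>t}\mu_j=\kappa$. For every $y\ge0$, Lemma \ref{lem:waves} gives
\[
J(d^T)\le\sum_{t<k}\mu_t\big(|s^t|+\lambda m_t\big)=\kappa\sum_{t<k}m_t\le\kappa\big(P(|y|)+k|y|\big)\le\kappa J(y).
\]

(ii) A \emph{cascade} of length $\tau$ has banks at positions $0,\dots,\tau$, each with assets $1$, and liabilities $\ell_{t,t+1}=t+2$ for $t<\tau$. Bank $0$ has book equity $-1$ and the intermediate banks have book equity $0$. Hence
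\begin{align}\label{eq:cascade}
s_t(y)=(1-y_0-\dots-y_t)^+,\qquad t<\tau .
\end{align}
A \emph{decoy} is defined in the same way, except that bank $0$ has assets $2$. It has no loss.

Let $M$ be a positive multiple of $\lambda^K$ and $R=\lambda M\theta^{K+1}$, which is a positive integer. Put $n_t=M\theta^t$ for $t\le K$, $n_t=1$ for $K<t\le K+R$, and $n_t=0$ for larger $t$. Take $M$ disjoint cascades, exactly $n_t$ of which are longer than $t$, and add $R$ decoys of length $K+R+1$. Then $\sum_{t\ge j}n_t$ equals $\lambda n_j$ for $j\le K$, and is at most $R$ for $j>K$.

A pooled GNN $H$ of depth $K$ gives the same amount $z_j$ to all indebted banks at position $j$ of a cascade. For $j>K$, it gives $z_j$ to position $j$ of every decoy too, since no message from position $0$ arrives there. By \eqref{eq:cascade},
\[
\Lambda(H)\ge\sum_tn_t\Big(1-\sum_{j\le t}z_j\Big)\ge\lambda M-\lambda\sum_{j\le K}n_jz_j-R\sum_{K<j\le K+R}z_j\ge\lambda M-\lambda|H| .
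\]
So $J(H)\ge\lambda M$. Giving one unit to the first bank of each cascade longer than $\lambda$ shows that
\[
\min J\le\sum_{t<\lambda}n_t\le\lambda M(1-\theta^k)+\lambda .
\]
The claim follows for large $M$.
\end{proof}

\begin{rem}
A bounded view downstream does not improve the constant $\beta(\alpha)$. Fix $R$, and consider allocation functions that treat two banks equally whenever they are in the same class and have isomorphic two-sided neighbourhoods of radius $R$, balance sheets included. For $R=1$, this covers the extended PENNs of \cite{GMW} without node IDs. In the proof of Proposition \ref{prop:lower}, take $w_t=Q\varepsilon_t$ with $Q$ a multiple of $n!$, and replace each chain with $\tau$ stages by a cascade of length $w_1+\dots+w_\tau+R$. On the first $w_1+\dots+w_\tau$ banks of each cascade, the allocation depends only on the position. Counting only their losses, \eqref{eq:cascade} and $\sum_{t\ge j}n_tw_t=Qn_j$ give the bound $Q(n-c)$ in place of \eqref{eq:linear}. The appended banks add at most $nR$ to $b$, which is negligible as $Q\to\infty$.
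\end{rem}

\subsection{Debts of different seniority}
Suppose now that each bank ranks its debts, pays higher ranks first, and pays proportionally within a rank, as in \cite{Els}. For an edge $(i,j)$, let $\ell_{ij}^{<}$ be the total debt of $i$ of lower rank and $\ell_{ij}^{=}$ its total debt of the same rank. Both numbers are added to the edge features. A shortfall $u$ of bank $i$ costs creditor $j$ the amount
\[
f_{ij}(u)=\ell_{ij}\min\big\{1,(u-\ell_{ij}^{<})^+/\ell_{ij}^{=}\big\}.
\]
In the definition of $\Psi_y$ we replace $(\pi^\top s)_i$ by $\sum_jf_{ji}(s_j)$. As before, $s(y)$ is the least fixed point, which corresponds to the greatest clearing vector.

The functions $f_{ij}$ are continuous and increasing, and $\sum_jf_{ij}(u)=u$ on $[0,\bar\ell_i]$. No other property of proportional payments was used for \eqref{eq:super}, Lemma \ref{lem:waves} or Theorem \ref{thm:depth}(i), so these remain valid. In particular, $\lambda$ evaluations of the clearing map minimise $J$ up to the factor $e/(e-1)$, although $\Lambda$ need no longer be convex or even continuous. What we lose is the freedom to mix waves.

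\begin{thm}\label{thm:senior}
For networks with seniorities and every $\alpha>1$,
\[
\sup_N\Gamma_N^{\pool}(\alpha)=\frac{\alpha}{\alpha-1}.
\]
The value is the same if $\pool$ is replaced by the class of all measurable permutation-equivariant allocation functions.
\end{thm}

\begin{proof}
Pooled GNNs are permutation-equivariant. It suffices to prove the upper bound for them and the lower bound for the larger class.

Let $\gamma=\alpha/(\alpha-1)$ and $c>0$, and let $T$ be the first index with $m_T\le\gamma c$. For $t<T$ we have $m_t\le\alpha(m_t-c)$. Lemma \ref{lem:waves}(iii) therefore gives $\Lambda(d^T)\le\alpha P(c)$. Consider the pooled GNN of depth $K$ that pays $d^T$ if $T\le K$, and spreads whatever remains of the capital $\gamma c$ uniformly. Its loss divided by $\alpha$ is at most $P(c)+|L|\mathbf 1_{\{T>K\}}$. Since $T$ is finite and $P$ is still convex in $c$, the proof of Proposition \ref{prop:random} gives $\rho^{\pool}_{b,\alpha}\le\gamma\underline\rho_b\le\gamma\rho_b$.

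For the lower bound, let $\eta=\E$ and take three banks $p,q,o$ with assets $1$. Bank $p$ owes a senior debt of $3$ to $o$ and a junior debt of $R\ge1$ to $q$. Bank $q$ owes $R+1$ to $p$. The shortfalls satisfy
\[
s_p=(1+s_q-y_p)^+,\qquad s_q=\big(\min(s_p,R)-y_q\big)^+ .
\]
If $y_p+y_q<1$, then $s_p\le R$ would imply $s_p\ge1+s_p-y_q-y_p>s_p$. So $s_p>R$ and $s_q>R-1$ in this case, and the loss exceeds $2R-1$. The loss is $2R+1$ without bailout, and zero if $y_p=1$.

Choose integers $1\le k<n$ with $n/k<\gamma$, that is, $\alpha(n-k)<n$. Take $n$ disjoint copies of this network and $b=(n-k)(2R+1)$, with $R$ so large that $\alpha b<n(2R-1)$. Then $1\le\rho_b\le k$. An equivariant function treats all copies alike, so it needs capital at least $n$ to bring the loss down to $\alpha b$. Letting $n/k\uparrow\gamma$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined the worst-case cost of computing systemic risk measures by messages that follow the direction of losses. With a softmax output, the guarantee is of the same order as for the uniform allocation. One pooling step reduces the factor to $\ln N+O(1)$, and any fixed tolerance in losses reduces it to the constant $\beta(\alpha)$. The wave rule achieves this constant without training. It can serve as a benchmark for learned allocations, and $\underline\rho_b(G)$ bounds how far any of them is from the optimum.

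The results concern what the architectures can represent, and make no claim about gradient training. The GNN behind the bound $1+\ln N$ uses measurable encodings and, unlike the wave rule, is not meant for implementation. The lower bounds concern models without node IDs and networks with repeated local structure. Finally, the conservation of losses in \eqref{eq:cons} fails under default costs and fire sales. The price of not looking downstream in those models remains open.

\end{document}
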